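# Overshooting the Minimum-Bid-to-Win in First-Price Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahaie, Schaeffer, and Zhou (2025) extend minimum-bid-to-win feedback to combinatorial auctions through three policies: VCG, core, and bicore. We ask how much overshoot these policies tolerate. In our model each bidder has a single value for winning, and the feasible sets of winners are downward-closed. In every round, winners apply $\alpha$ times their recommended discounts, losers apply $\beta$ times their recommended raises, and everyone adds a fraction $\delta$ of their value, keeping bids between zero and value. For all three policies and all $\alpha,\beta>0$, we determine the worst-case time-averaged efficiency in the limit $\delta\to0$.

For $\alpha>1$, bicore feedback guarantees exactly $1/\alpha$ in this limit when $1/\alpha+1/\beta\ge1$. Beyond this curve its guarantee drops to $(1+o(1))\sqrt{2\delta}$, the least possible for any valid feedback. Core feedback is fully efficient when followed exactly, but suffers the same drop whenever $\alpha>1$ and $\beta\ge1$. VCG feedback attains the least possible guarantee even when followed exactly; at $\delta=1/10$ this is 40%.

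## 1 Introduction

After a first-price auction, an ad exchange commonly tells each bidder the bid at which its outcome would have changed. When several ads are sold together, as in a video pod, there is more than one way to define this number. Lahaie, Schaeffer, and Zhou (2025) propose three policies, each of which recommends discounts to winners and raises to losers. VCG feedback keeps the allocation optimal if one bidder follows it. Core feedback does so if all the winners follow it, or if all the losers do. Bicore feedback does so if everyone follows it.

Their simulations leave the benefit of the strongest guarantee unclear. Core and bicore feedback both reach full efficiency, and the bicore takes more rounds to get there. What does a seller gain from the extra constraints?

In this paper we show that they provide tolerance to error. A bidding algorithm may overreact to its feedback. The seller may also overstate the feedback, because an incomplete search of the alternative allocations overestimates the margin by which the current one wins. We therefore let bidders apply $\alpha$ times their discounts and $\beta$ times their raises, and ask how much welfare survives.

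A single slot gives some intuition. Suppose two bids differ by $g$ and $\alpha=\beta>1$, and ignore increments and limits on bids. Bicore feedback divides $g$ between the two bidders. They change places and the difference becomes $(\alpha-1)g$, which is smaller if $\alpha<2$. Core feedback tells each bidder to move by all of $g$, and the difference grows to $(2\alpha-1)g$. This calculation concerns only the bids of two agents. We will see that the same thresholds govern worst-case welfare under arbitrary downward-closed constraints.

**Our contributions.** We use the dynamics simulated by Lahaie et al. (2025): each bidder has a single value, updates are simultaneous, and the bid increment is a fraction $\delta<1/2$ of the bidder's value. Our main result, Theorem 4, gives the worst-case time-averaged efficiency over downward-closed environments. For fixed $\alpha,\beta$ and $\delta\to0$ it is as follows.

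| Policy | Gains | Worst-case efficiency |
|---|---|---|
| VCG | $\alpha<1$ | $\Theta(\sqrt\delta)$ |
| | $\alpha\ge1$ | $\sqrt{2\delta}+O(\delta)$ |
| Core | $\alpha\le1$ | $1$ |
| | $\alpha>1,\ \beta<1$ | $\frac{1-\beta}{\alpha-\beta}+O(\sqrt\delta)$ |
| | $\alpha>1,\ \beta\ge1$ | $\sqrt{2\delta}+O(\delta)$ |
| Bicore | $\alpha\le1$ | $1$ |
| | $\alpha>1,\ \frac1\alpha+\frac1\beta\ge1$ | $\frac1\alpha+O(\sqrt\delta)$ |
| | $\frac1\alpha+\frac1\beta<1$ | $\sqrt{2\delta}+O(\delta)$ |

Inflating all feedback by 1% thus costs less than 1% of long-run welfare under the bicore policy. Under the core policy, with small enough increments, it can cost almost everything.

The guarantees $1$, $1/\alpha$, and $(1-\beta)/(\alpha-\beta)$ hold for every $\delta<1/2$, at rates independent of the number of bidders $n$. If the applied discounts lie in the core, then whatever raises the losers apply, at most $n\lceil1/\delta\rceil$ rounds after the initial one are inefficient. For VCG feedback with $\alpha\ge1$ we obtain the exact worst case at every such $\delta$.

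The matching upper bounds come from one construction, in which the optimal allocation and the feedback are unique in every round. Its instances grow as $\delta\to0$. For VCG they can be taken to be pods with exclusion constraints. For the other two policies they use general downward-closed constraints.

**Incentives.** Our bidders follow an update rule and do not act strategically. The results concern the welfare of the resulting allocations, and we make no claim that the bids converge.

**Related Work.** The closest work is Lahaie et al. (2025), from which we take the bicore, the policies, and the dynamics. They exhibit a three-bidder cycle under VCG feedback, compare the policies empirically, and suggest approximating the coalitional values. They do not prove welfare bounds for the dynamics.

The link between first-price auctions and the core goes back to Bernheim and Whinston (1986). Ascending auctions reach efficient or core outcomes using bids that only rise (Parkes and Ungar, 2000; Ausubel and Milgrom, 2002). Hoy et al. (2013) allow bids to fall as well, and prove convergence results for bidders who take small steps one at a time. Othman and Sandholm (2010) obtain convergence to the core through price hints in a core-selecting auction. Here all bidders move at once, by amounts that may be large and may violate the core constraints. Without overshoot, our potential is a dual objective of the kind used to analyze dynamic auctions (Ausubel, 2006; de Vries et al., 2007). We handle overshoot by reweighting its revenue term.

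Average welfare along dynamics that need not converge was studied by Goemans et al. (2005), and in combinatorial auctions by Lucier (2010). Dütting and Kesselheim (2017) bound welfare in terms of how aggressively bids are updated, for sequential updates in second-price item auctions with subadditive valuations. Sawtooth bidding of the kind we construct was observed in sponsored search by Edelman and Ostrovsky (2007). Our threshold of 2 on the diagonal $\alpha=\beta$ recalls the limit on over-relaxation for linear inequalities (Motzkin and Schoenberg, 1954).

**Outline.** Section 2 sets up the model. Section 3 proves a welfare floor for all valid updates, and Section 4 derives stronger guarantees from the bicore constraints. Section 5 constructs the worst-case cycles and proves the main result. Section 6 discusses what remains open.

## 2 Model and Preliminaries

There is a set $N$ of $n$ agents. An *allocation* is a set of winners, drawn from a downward-closed family $\mathcal X\subseteq2^N$ that contains every singleton. This covers position, duration, and exclusion constraints in a pod. Agent $i$ has value $v_i>0$ for winning and bids $b_i\in[0,v_i]$. Its *profit target* is $\rho_i=v_i-b_i$.

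We write $y(S)=\sum_{i\in S}y_i$ and $x^+=\max\{x,0\}$. The revenue is $R(b)=\max_{X\in\mathcal X}b(X)$, and $\mathrm{OPT}=R(v)$. An allocation $X$ is *optimal* if $b(X)=R(b)$ and *efficient* if $v(X)=\mathrm{OPT}$.

**Valid updates.** An agent is *winning* if some optimal allocation contains it, and *losing* if some optimal allocation omits it. A pair of non-negative vectors $(\pi,\mu)$ of discounts and raises is *valid* if $\pi\le b$, losing agents have $\pi_i=0$, and winning agents have $\mu_i=0$.

**The bicore.** In this setting the bicore is
$$
\mathcal C_2(b)=\{(\pi,\mu)\ge0:\ \pi(N\setminus X)+\mu(X)\le R(b)-b(X)\ \text{ for all }X\in\mathcal X\}.\tag{1}
$$
Lahaie et al. (2025) index the constraints by disjoint coalitions $S,T$, bounding $\pi(S)+\mu(T)$ by the *margin*
$$R(b)-\max\{b(X):X\in\mathcal X,\ T\subseteq X\subseteq N\setminus S\}.$$
The descriptions agree: take $(S,T)=(N\setminus X,X)$ in one direction, and a maximizing $X$ in the other.

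The bicore is convex and downward-closed. Its elements are valid, as one sees by applying (1) to optimal allocations $W$ and to the sets $W\setminus\{i\}$. If $W$ is optimal and $(\pi,\mu)$ is valid, rearranging (1) gives
$$
(\pi,\mu)\in\mathcal C_2(b)\iff W\text{ is optimal for the bids }b-\pi+\mu.\tag{2}
$$

**Feedback policies.** Each policy recommends a valid pair $(\hat\pi,\hat\mu)$.

- **VCG** sends $\hat\pi_i=R(b)-\max_{X\not\ni i}b(X)$ and $\hat\mu_i=R(b)-\max_{X\ni i}b(X)$.
- **Core** maximizes $\hat\pi(N)$ subject to $(\hat\pi,0)\in\mathcal C_2(b)$, and separately maximizes $\hat\mu(N)$ subject to $(0,\hat\mu)\in\mathcal C_2(b)$.
- **Bicore** maximizes $\hat\pi(N)+\hat\mu(N)$ over $\mathcal C_2(b)$.

**Bidding dynamics.** Throughout, $0<\delta<1/2$ and $L=\lceil1/\delta\rceil$. In round $t=0,1,\dots$ the seller selects an optimal allocation $W_t$, with welfare $w_t=v(W_t)$. The agents then apply a valid update $(\pi^t,\mu^t)$:
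$$
b_i^{t+1}=\min\{v_i,\ b_i^t-\pi_i^t+\mu_i^t+\delta v_i\}.
$$
The simulations of Lahaie et al. (2025) use $\delta=1/10$. Validity implies
$$
b_i^{t+1}\ge\delta v_i\ \text{ for all }i,\qquad b_i^{t+1}\ge\min\{v_i,\,b_i^t+\delta v_i\}\ \text{ for }i\notin W_t.\tag{3}
$$
The *long-run efficiency* is $\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau w_t/\mathrm{OPT}$.

**Gains.** Agents follow policy $P$ *with gains* $\alpha,\beta>0$ if they apply
$$\pi_i=\min\{\alpha\hat\pi_i,\,b_i\},\qquad\mu_i=\beta\hat\mu_i.$$
These updates are valid. Let $E_P(\alpha,\beta,\delta)$ be the infimum of long-run efficiency over all environments, values, initial bids, and ways of breaking ties in the allocation and the feedback.

## 3 Valid Updates and VCG

We begin with the welfare that the increments secure on their own. Define
$$
\gamma(\delta)=\min_{p\in\{1,2,\dots\}}\left\{\frac1p+\frac{\delta(p-1)}2\right\}.
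$$
The AM-GM inequality and the choice $p=\lceil\sqrt{2/\delta}\,\rceil$ show that $\sqrt{2\delta}-\delta/2\le\gamma(\delta)\le\sqrt{2\delta}$.

Let $p^*$ be the smallest minimizer. Comparing consecutive values of $p$ gives $p^*\ge2$ and $\delta p^*(p^*-1)<2$. Since $\delta<1/2$, it follows that $p^*\delta<1$, and also that $p^*\delta=O(\sqrt\delta)$.

**Theorem 1.** *Every sequence of valid updates has long-run efficiency at least $\gamma(\delta)$.*

*Proof.* Let $X^*$ be efficient. For $i\in X^*$, set $c_i^t=v_i$ if $i\in W_t$ and $c_i^t=b_i^t$ otherwise. The optimality of $W_t$ gives
$$v(W_t\setminus X^*)\ge b^t(W_t\setminus X^*)\ge b^t(X^*\setminus W_t),$$
so $w_t\ge\sum_{i\in X^*}c_i^t$.

Fix $i\in X^*$. Divide rounds $1,2,\dots$ into blocks, ending a block whenever $c_i^t=v_i$. In every round of a block except the last, $i$ is not selected and bids below its value. By (3), its bid in the $j$th such round is at least $j\delta v_i$. Hence blocks have length at most $L$. Over a block of length $p$, the $c_i^t$ sum to at least
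$$v_i\bigl(1+\delta p(p-1)/2\bigr)\ge p\,\gamma(\delta)v_i.$$
Summing over complete blocks and over $i$ yields $\sum_{t=1}^\tau w_t\ge(\tau-L)\gamma(\delta)\mathrm{OPT}$. ∎

At $\delta=1/10$ the floor is $0.4$. VCG feedback can stay on it forever.

**Example 1.** *(Twenty ads)* Let $\delta=1/10$ and $\alpha=\beta=1$. There are four groups $M_1,\dots,M_4$, each of four ads with value 1. There are also four ads $h_1,\dots,h_4$ with value 2.4, where $h_s$ excludes every other ad outside $M_s$. The ads in $M_s$ bid $s/10$, and each $h_s$ bids its value.

The sixteen unit-value ads bid 4 in total, and so does $M_4\cup\{h_4\}$. Suppose the seller selects the latter. Each ad in $M_4$ receives a VCG discount of 0.4. The other unit-value ads and $h_4$ are both winning and losing, so they receive zero feedback, and the remaining ads cannot bid higher. In the next round $M_4$ bids 0.1 and the other groups have moved up by 0.1. This is the initial state with the groups relabeled. With the same tie-breaking, welfare is 6.4 out of 16 in every round.

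The construction in Section 5 removes the tie from this example.

## 4 Moderate Updates and the Bicore

### 4.1 A Potential Function

The following condition allows larger discounts in exchange for a tighter limit on raises.

**Definition 1.** For $\lambda\ge1$, a valid update $(\pi,\mu)$ is *$\lambda$-moderate* if
$$\left(\tfrac1\lambda\pi,\ \left(1-\tfrac1\lambda\right)\mu\right)\in\mathcal C_2(b).$$

A valid update is 1-moderate exactly when its discounts lie in the core; the size of its raises is then unrestricted. An update remains $\lambda$-moderate if agents apply only part of it.

We measure progress by the potential
$$\Phi_t=\lambda R(b^t)+\rho^t(N).$$
Let $U_t=\{i\notin W_t:b_i^t<v_i\}$ be the unselected agents who could still bid more. These agents account for all lost welfare, since
$$
\mathrm{OPT}\le R(b^t)+\rho^t(N)=w_t+\rho^t(U_t).\tag{4}
$$

**Lemma 1.** *If the update after round $t-1$ is $\lambda$-moderate, then*
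$$\Phi_t-\Phi_{t-1}\le\delta\bigl((\lambda-1)w_t-v(U_t)\bigr).$$

*Proof.* Write $b,\pi,\mu$ for the bids and update in round $t-1$, and let $X=W_t$. Let $r_i=\min\{\mu_i,v_i-b_i\}$ be the part of the raise that takes effect, and define $e$ by
$$b^t=b-\pi+r+e.$$
No agent has both a positive discount and a positive raise. Therefore $0\le e_i\le\delta v_i$, with $e_i=\delta v_i$ unless $b_i^t=v_i$.

The constraint for $X$ in (1), together with $r\le\mu$, gives
$$\lambda b(X)\le\lambda R(b)-\pi(N\setminus X)-(\lambda-1)r(X).$$
Consequently,
$$
\begin{aligned}
\lambda R(b^t)&=\lambda b(X)-\lambda\pi(X)+\lambda r(X)+\lambda e(X)\\
&\le\lambda R(b)-\pi(N)+r(X)+\lambda e(X).
\end{aligned}
$$
The sum of the profit targets changes by $\pi(N)-r(N)-e(N)$. Adding the two changes, we obtain
$$
\Phi_t-\Phi_{t-1}\le(\lambda-1)e(X)-e(N\setminus X).\tag{5}
$$
Finally, $e(X)\le\delta w_t$ and $e(N\setminus X)\ge\delta v(U_t)$. ∎

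### 4.2 Welfare Guarantees

**Theorem 2.** *If every update is $\lambda$-moderate, then for all $s\ge L$ and $\tau\ge1$,*
$$\frac1\tau\sum_{t=s+1}^{s+\tau}w_t\ge\left(\frac1\lambda-\frac1{\delta^2\tau}\right)\mathrm{OPT}.$$
*In particular, the long-run efficiency is at least $1/\lambda$.*

*Proof.* By (3), an agent selected in none of the $L$ rounds before $s$ has $\rho_i^s=0$. An agent last selected in round $s-j$ has $\rho_i^s\le(1-j\delta)^+v_i$. Thus
$$
\rho^s(N)\le\sum_{j=1}^L(1-j\delta)^+w_{s-j}\le\frac{\mathrm{OPT}}{2\delta}.\tag{6}
$$
As $\delta<1/2$, this gives $\Phi_s\le\lambda\,\mathrm{OPT}/\delta$.

By (4), $v(U_t)\ge\mathrm{OPT}-w_t$. Lemma 1 then yields $\Phi_t-\Phi_{t-1}\le\delta(\lambda w_t-\mathrm{OPT})$. Sum this over $t=s+1,\dots,s+\tau$ and use $\Phi_{s+\tau}\ge0$. ∎

When $\lambda=1$ the potential never increases, and we obtain guarantees for individual rounds.

**Theorem 3.** *Suppose every update is valid and has its discounts in the core. Then at most $nL$ rounds $t\ge1$ are inefficient, and for every $t>L$,*
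$$w_t\ge\left(1-\frac{(1-\delta)^{t-L}}{2\delta^2}\right)\mathrm{OPT}.$$

*Proof.* Take $\lambda=1$ and let
$$G_t=\Phi_t-\mathrm{OPT}=\rho^t(U_t)-(\mathrm{OPT}-w_t).$$
This is non-negative by (4). For $t\ge1$, Lemma 1 and the bound $\rho^t\le(1-\delta)v$ from (3) give
$$
G_{t-1}-G_t\ge\delta v(U_t)\ge\frac\delta{1-\delta}\,(G_t+\mathrm{OPT}-w_t).\tag{7}
$$
Rearranging, $G_t+\delta(\mathrm{OPT}-w_t)\le(1-\delta)G_{t-1}$. Since $G_L\le\mathrm{OPT}/(2\delta)$ by (6), the bound on $w_t$ follows.

To count the inefficient rounds, order the agents so that $v_1\le\dots\le v_n$, and let $Q_j=v_1+\dots+v_j$ with $Q_0=0$. In an inefficient round, $0\le G_t<v(U_t)\le Q_n$. Assign the round to the index $j$ with $G_t\in[Q_{j-1},Q_j)$.

Because $v(U_t)>Q_{j-1}$, the set $U_t$ contains an agent of value at least $v_j$. By (7), $G_{t-1}-G_t\ge\delta v_j$. The sequence $G_t$ is non-increasing, so its values in the rounds assigned to $j$ are at least $\delta v_j$ apart. They lie in a half-open interval of length $v_j$, and hence there are at most $L$ of them. ∎

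*Remark.* The potential also applies to position-specific values. In the general model of Lahaie et al. (2025), let agents bid $(v_i(x)-\rho_i)^+$ and update by $\rho_i\leftarrow(\rho_i+\pi_i-\mu_i-\delta\max_xv_i(x))^+$. Suppose each agent's positive values are within a factor $\kappa$ of one another.

In Lemma 1, take $r_i=\min\{\mu_i,\rho_i\}$ and let $X$ be the agents with positive new bids on the new allocation. The new revenue is at most their old total bid on it, plus $r(X)+e(X)-\pi(X)$. The bicore constraint for $(N\setminus X,X)$ therefore gives (5) again. Now $e(X)\le\delta\kappa w_t$ and $e(N\setminus X)\ge\delta\rho^t(N\setminus X)\ge\delta(\mathrm{OPT}-w_t)$. The long-run efficiency is thus at least $1/(1+\kappa(\lambda-1))$.

## 5 Worst-Case Cycles

Fix the gains $\alpha,\beta$. We first describe a cycle as a single agent would experience it, and then build an auction in which many agents follow that cycle out of phase.

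### 5.1 Schedules

**Definition 2.** A *schedule* has $p=k+q$ cyclically ordered stages, where $k,q\ge1$. Stages $1,\dots,k$ are losing, and the stages in $J=\{k+1,\dots,p\}$ are winning. Stage $j$ has a bid $a_j\in(0,1]$ and a threshold $\theta_j\in[0,1]$, with $\theta_j>a_j$ for $j\le k$ and $\theta_j<a_j$ for $j\in J$. The *gaps* $g_j=|a_j-\theta_j|$ satisfy
$$
a_{j+1}=\begin{cases}a_j+\beta g_j+\delta&j\le k,\\(a_j-\alpha g_j)^++\delta&j\in J,\end{cases}\qquad\text{where }a_{p+1}=a_1.\tag{8}
$$

Call a sequence of length $p$ *peaked* if its sum over $J$ strictly exceeds its sum over every other cyclic interval of $q$ stages. It suffices that every entry in $J$ exceed every entry outside $J$.

Let $a^\downarrow$ be $a$ with the winning bids lowered to their thresholds, and let $a^\uparrow$ be $a$ with the losing bids raised to their thresholds. We say that $(a,\theta)$ *supports*

- VCG if $a$ is peaked;
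- Core if $a^\downarrow$ and $a^\uparrow$ are peaked;
- Bicore if $\theta$ is peaked.

In all three cases $a$ is peaked, because raising entries in $J$ or lowering entries outside $J$ preserves the property.

**Lemma 2.** *If a schedule supports policy $P$, then*
$$E_P(\alpha,\beta,\delta)\le\frac1p\Bigl(q+\sum_{j\le k}\theta_j\Bigr).$$
*The bound is approached by periodic trajectories on which the optimal allocation and the feedback are always unique.*

*Proof.* Let $m\ge2$ be a large integer. The set $M$ of *main agents* consists of $p$ groups of $m$ agents, all with value 1. In round $t$, group $s$ is at stage $s+t$ modulo $p$. Let $A_t$ be the main agents at winning stages.

There are also $p+1$ *helpers* $h_0,\dots,h_p$. With $H=2+m\sum_{j\le k}\theta_j$, their values are
$$v_{h_0}=H,\qquad v_{h_j}=H-\theta_j\ \ (1\le j\le k),\qquad v_{h_j}=H+\theta_j\ \ (j\in J).$$
The feasible allocations are the subsets of the following *listed* sets:
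$$M,\qquad X_t=A_t\cup\{h_0\},\qquad X_{t,i}=(A_t\,\triangle\,\{i\})\cup\{h_j\}.$$
Here $t$ ranges over residues modulo $p$, $i$ ranges over $M$, and $j$ is the stage of $i$ in round $t$. The set $X_{t,i}$ reverses the outcome of agent $i$ and changes the helper.

Suppose that in round $t$ the helpers bid their values and each main agent bids the $a_j$ of its stage. We show that the same holds in round $t+1$.

*The allocation.* Call a listed set *remote* if it is $M$ or comes from a residue other than $t$. Consider any bid vector $c$ in which

- the main agents bid according to a peaked sequence among $a,a^\downarrow,a^\uparrow,\theta$;
- $h_0$ bids $H$, and the other helpers bid at most $H+1$.

For large $m$ we claim that
$$
c(X)\le c(X_t)-2\quad\text{for every remote }X.\tag{9}
$$
For $X=M$, this follows from $c(M)\le c(A_t)+m\sum_{j\le k}\theta_j$. If $X$ comes from a residue $s\ne t$, then $c(X)\le c(A_s)+H+2$. In round $t$ the agents of $A_s$ occupy a cyclic interval other than $J$. Hence $c(A_s)\le c(A_t)-m\Delta$ for some $\Delta>0$ depending only on the schedule. Taking $m\Delta\ge4$ proves (9).

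At the current bids $b$, an agent $i$ at stage $j$ satisfies
$$
b(X_{t,i})=b(X_t)-g_j.\tag{10}
$$
All bids and gaps are positive, so (9) and (10) show that $X_t$ is the unique optimal allocation. We next check that each main agent receives exactly its gap as feedback.

*VCG feedback.* By (10), reversing the outcome of an agent $i$ at stage $j$ costs at most $g_j$ in revenue. Any allocation that reverses it is of one of three kinds:

- a subset of $X_{t,i}$, which costs at least $g_j$;
- a subset of a remote set, which costs at least 2;
- when $i\in A_t$, a subset of $Y\setminus\{i\}$ for a listed set $Y\ni i$, which costs at least $a_j\ge g_j$.

The feedback to $i$ is therefore $g_j$. The discount to $h_0$ is at most 1, again by (10).

*Bicore feedback.* Let $(\pi,\mu)\in\mathcal C_2(b)$ and write $y_i=\pi_i+\mu_i$. By validity, the constraint for $X_{t,i}$ reads
$$
y_i+y_{h_0}+y_{h_j}\le g_j.\tag{11}
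$$
Summing over $i\in M$ gives
$$y(M)+mp\,y_{h_0}+m\sum_{j=1}^py_{h_j}\le m\sum_{j=1}^pg_j.$$
As $m\ge2$, the objective $y(N)$ is at most $m\sum_jg_j$. Equality requires that the helpers receive zero and every main agent receive its gap. After that update the main agents bid according to $\theta$, every $X_{t,i}$ ties with $X_t$, and (9) applies. By (2) the update lies in the bicore, so it is the unique maximizer.

*Core feedback.* For the discounts, sum (11) over $i\in A_t$. The same argument, with $a^\downarrow$ in place of $\theta$, shows that the unique maximizer gives each agent in $A_t$ its gap and gives $h_0$ zero.

For the raises, consider each stage separately. If $j\le k$, then (11) bounds the total raise of $h_j$ and the agents at stage $j$ by $mg_j$. Equality requires that each of these main agents receive $g_j$ and that $h_j$ receive zero. If $j\in J$, then (11) gives $\mu_{h_j}\le g_j$.

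Now meet all these bounds at once. The main agents then bid according to $a^\uparrow$, each $h_j$ with $j\in J$ bids $H+a_j\le H+1$, and every $X_{t,i}$ ties with $X_t$. By (9) and (2), these raises are feasible, so they form the unique maximizer.

*The next round.* By (8), each main agent advances to the bid of its next stage. The only helper that can apply a discount is $h_0$, and it applies at most $\alpha$. For large $m$ we have $\delta H>\alpha$, so every helper again bids its value.

Welfare is $mq+H$ in every round, while $\mathrm{OPT}\ge mp$. Letting $m\to\infty$ completes the proof. ∎

*Remark.* For VCG feedback, we may give each listed set other than $M$ a private copy of its helper without affecting the argument. The feasible allocations are then described by pairwise exclusions: each helper excludes the other helpers and the main agents outside its set.

### 5.2 Sawtooth Schedules

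We need only one family of schedules. An agent climbs by increments, is sent a raise $u$ just before it starts to win, and takes one large discount at the end of the cycle.

**Lemma 3.** *Let $k,q\ge1$ be integers and let $u\ge0$. Set $p=k+q$ and $z=(1/\alpha-1)^+(p\delta+\beta u)$, and define*
$$
a_j=\begin{cases}z+j\delta&j\le k,\\z+j\delta+\beta u&j>k,\end{cases}\qquad
\theta_j=\begin{cases}a_k+u&j=k,\\(1-1/\alpha)^+a_p&j=p,\\a_j&\text{otherwise.}\end{cases}
$$
*If $a_p<1$, $\theta_k<1$, and $(a,\theta)$ supports $P$, then*
$$
E_P(\alpha,\beta,\delta)\le\frac{q+kz+\delta k(k+1)/2+u}{p}.\tag{12}
$$

*Proof.* These numbers satisfy (8) with $g_k=u$, $g_p=a_p/\max\{\alpha,1\}$, and all other gaps zero. They fail Definition 2 only in that some gaps may vanish.

Add $\sigma>0$ to $g_1,\dots,g_{p-1}$, keep the relation $g_p=a_p/\max\{\alpha,1\}$, and solve (8) again. The difference $a_p-a_1$ is affine in $\sigma$ for small $\sigma$, and $a_1=(1-\alpha)^+a_p+\delta$. The solution therefore varies continuously with $\sigma$. The hypotheses are strict inequalities, so for small $\sigma$ we obtain a schedule that supports $P$. Apply Lemma 2 and let $\sigma\to0$. ∎

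### 5.3 Main Characterization

**Theorem 4.** *Fix $\alpha,\beta>0$ and write $E_P=E_P(\alpha,\beta,\delta)$. Asymptotic statements are for $\delta\to0$, with constants depending on $\alpha,\beta$. The other statements hold for every $\delta\in(0,1/2)$.*

1. *If $\alpha\ge1$, then $E_{\rm VCG}=\gamma(\delta)$. If $\alpha<1$, then $E_{\rm VCG}=\Theta(\sqrt\delta)$.*
2. *If $\alpha\le1$, then $E_{\rm Core}=E_{\rm Bicore}=1$.*
3. *If $\alpha>1$ and $\beta\ge1$, then $E_{\rm Core}=\gamma(\delta)+O(\delta)$.*
4. *If $1/\alpha+1/\beta<1$, then $E_{\rm Bicore}=\gamma(\delta)+O(\delta)$.*
5. *If $\alpha>1$ and $1/\alpha+1/\beta\ge1$, then $1/\alpha\le E_{\rm Bicore}\le1/\alpha+\gamma(\delta)$.*
6. *If $\beta<1<\alpha$, then $E_{\rm Core}\ge\frac{1-\beta}{\alpha-\beta}$, and $E_{\rm Core}=\frac{1-\beta}{\alpha-\beta}+O(\sqrt\delta)$.*

*Proof.* Theorem 1 gives the lower bounds in parts 1, 3, and 4. All upper bounds use Lemma 3. In the asymptotic cases, our choices make $a_p$ and $\theta_k$ of order $\sqrt\delta$, so both are below 1 for small $\delta$. In the other cases, $\theta_k<a_p=p^*\delta<1$. Note that $z=0$ whenever $\alpha\ge1$.

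*Part 1.* Take $p=p^*$, $q=1$, and $u=0$. The sequence $a$ is increasing, hence peaked. The bound (12) is at most $\gamma(\delta)+z$, and $z=O(\sqrt\delta)$ when $\alpha<1$.

*Part 2.* The applied discounts lie in the core, so Theorem 3 applies.

*Part 3.* Take $p=p^*$, $q=1$, and $u=k\delta/((\alpha-1)\beta)$. Then
$$\theta_p=k\delta+(1-1/\alpha)\delta>a_k,\qquad a_p>k\delta+\beta u\ge\theta_k.$$
Thus $a^\downarrow$ and $a^\uparrow$ are peaked. The bound (12) is $\gamma(\delta)+u/p=\gamma(\delta)+O(\delta)$.

*Part 4.* Here $\alpha>1$ and $\alpha\beta-\alpha-\beta>0$. Take $p=p^*$, $q=1$, and $u=k\delta/(\alpha\beta-\alpha-\beta)$. This choice gives
$$(1-1/\alpha)(k\delta+\beta u)=k\delta+u.$$
Hence $\theta_p=\theta_k+(1-1/\alpha)\delta$, and $\theta$ is peaked. Again (12) is $\gamma(\delta)+u/p=\gamma(\delta)+O(\delta)$.

*Part 5.* The hypothesis says that $(1-1/\alpha)\beta\le1$. Therefore $(\pi/\alpha,(1-1/\alpha)\mu)\le(\hat\pi,\hat\mu)$, and every update is $\alpha$-moderate. Theorem 2 gives the lower bound.

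For the upper bound take $p=p^*$, $q=\lfloor p/\alpha\rfloor+1$, and $u=0$. If $q=p$, then $1/\alpha+\gamma(\delta)\ge1$ and there is nothing to prove. Otherwise $k\ge1$ and $\theta_p=(1-1/\alpha)p\delta>k\delta$. Every winning threshold thus exceeds every losing one, so $\theta$ is peaked. The bound (12) is at most
$$\frac1\alpha+\frac1p+\frac{\delta(p-1)}2=\frac1\alpha+\gamma(\delta).$$

*Part 6.* Let $\lambda=(\alpha-\beta)/(1-\beta)$, so that $\alpha/\lambda+\beta(1-1/\lambda)=1$. Then $(\pi/\lambda,(1-1/\lambda)\mu)$ is dominated by a convex combination of $(\hat\pi,0)$ and $(0,\hat\mu)$. Every update is $\lambda$-moderate, and Theorem 2 gives the lower bound.

For the upper bound take
$$q=\lceil\delta^{-1/2}\rceil,\qquad u=\frac{(q-1)\delta}{1-\beta},\qquad k=\left\lfloor\frac{(\alpha-1)u}\delta\right\rfloor.$$
Then $k=\Theta(\delta^{-1/2})$ and $a_p=k\delta+u+\delta>\theta_k$. Since $k\delta\le(\alpha-1)u$, we also have $\theta_p>k\delta$, so $a^\downarrow$ is peaked.

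To see that $a^\uparrow$ is peaked, let $I\ne J$ be a cyclic interval of $q$ stages. We compare the entries in $I\setminus J$ with the equally many entries in $J\setminus I$. Every losing entry other than the $k$th is smaller than every winning entry.

- If $k\notin I$, this already shows that $I$ has the smaller sum.
- If $k\in I$ and $p\notin I$, pair stage $k$ with stage $p$ and use $\theta_k<a_p$.
- If $I$ contains both $k$ and $p$, it is too short to contain all of $k,\dots,p$, so it contains all the losing stages. Their entries sum to $\delta k(k+1)/2+u$, and they replace $k$ entries that are each at least $(k+1)\delta$. The sum falls by at least $\delta k(k+1)/2-u$. This is positive for small $\delta$, since the first term is $\Theta(1)$ and $u=O(\sqrt\delta)$.

The bound (12) is now $q/p+O(\sqrt\delta)=\frac{1-\beta}{\alpha-\beta}+O(\sqrt\delta)$. ∎

**Corollaries.** Suppose the bidders follow their feedback exactly, but the seller overestimates each margin by a factor of at most $\lambda$. The errors may differ across constraints and rounds, and discounts are truncated at the bids. Bicore feedback then satisfies $(\pi,\mu)/\lambda\in\mathcal C_2(b)$. For $1\le\lambda\le2$ it is $\lambda$-moderate, so the long-run efficiency is at least $1/\lambda$.

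Inflating every margin by exactly $\lambda$ is the same as using gains $\alpha=\beta=\lambda$. By Theorem 4, the guarantee $1/\lambda$ is therefore tight as $\delta\to0$, and no positive guarantee independent of $\delta$ exists for $\lambda>2$. Under core feedback, none exists for any $\lambda>1$.

## 6 Conclusion

In the dynamics studied here, the constraints of the bicore serve two purposes. The constraints on winners alone ensure full long-run efficiency when they are enforced exactly. The constraints that couple winners with losers preserve most of that efficiency when the feedback is slightly too large. A seller who prefers core feedback can recover some of this protection by damping the raises: with $\beta=1/2$, a discount gain $\alpha>1$ retains efficiency $1/(2\alpha-1)$.

Two questions remain open. For core and bicore feedback with $\alpha>1$, our bounds meet only as $\delta\to0$, and the exact worst case at a fixed increment is unknown. Our worst-case instances are also large, so pods with few positions, or with duration constraints alone, may admit better guarantees.
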